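\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\logit}{logit}

\title{Dynamic Information Design: Optimal Disclosure Deadlines for Monotone Markov Chains and Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal (he) privately observes a real-valued Markov chain and commits to a rule for informing a long-term-optimizing detector (she), who decides when to stop. The principal wants her to stop late. Farhadi and Teneketzis solved this problem for a chain with one good state and one absorbing bad state. We treat every chain that is monotone in the reversed hazard rate order, with bounded monotone payoffs and, if the horizon is infinite and undiscounted, a summability condition. We prove that some optimal mechanism gives each state a deadline: the state is concealed before its deadline and triggers an alarm after it, and worse states have earlier deadlines. Ordinary stochastic monotonicity is not enough for this conclusion. We then consider infinite-horizon quickest detection with a geometric jump time, where the principal himself has only noisy observations. Under a total positivity condition, satisfied by a Gaussian mean shift, the optimal alarm is unique. Its thresholds decrease to a limit determined by a quasi-stationary distribution, and it never reaches a phase of full disclosure. For any distinct and mutually absolutely continuous observation laws, the principal's loss from noise vanishes as a power of the detector's delay cost, and we find the exact exponent.
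\end{abstract}

\section{Introduction}

In many systems the party that monitors a process is not the party that acts on it. A contractor watches a machine wear out while its owner decides when to shut it down. A network operator sees traces of an intrusion while a client decides when to disconnect. When their interests differ, the informed party can influence the decision by changing payoffs, as in mechanism design, or by choosing what the decision maker learns and when, as in information design. This paper takes the second approach.

Information design is hard when the state evolves and the receiver plans ahead. A message then matters both for what it reveals and for how its anticipation affects earlier decisions. Farhadi and Teneketzis \cite{FT} solved a basic instance. A principal observes a chain that jumps once from a good state to a bad state, and he wishes to delay a detector who faces Shiryaev's quickest detection problem \cite{Shiryaev}. They showed that a \emph{time-based prioritized} mechanism is optimal: he conceals the jump up to a fixed time, randomizes at that time, and reports truthfully from then on.

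Their argument relies on there being one piece of bad news, which the principal knows with certainty. He then never causes a false alarm, and each period of delay hurts the detector equally. Both properties fail if the system deteriorates by degrees, or if the principal observes it through noise, as in the classical detection problem. He must then decide which news to conceal as well as for how long. We determine the form of the optimal mechanism in these settings.

\subsection{Review of Related Works}

\textbf{Myopic receivers.} Static information design was developed in \cite{KG}. Ely \cite{Ely} and Renault, Solan and Vieille \cite{RSV} study a Markov state and a myopic receiver. We use a version of their greedy policy in one of our bounds. In \cite{ABSS} the sender learns gradually about a fixed quality and faces short-lived receivers. Interval policies are optimal there under a condition on the kernels of the sender's belief martingale.

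\textbf{Long-term-optimizing receivers and a fixed state.} Disclosure to an agent who chooses a stopping time is studied in \cite{ES,OSZ,Smolin,KS,KSZ}. In \cite{Smolin} the principal's information arrives gradually, but it concerns a fixed productivity. The closest work in method is that of Koh, Sanguanmoo and Zhong \cite{KSZ}, who develop a duality theory for a persistent state and unrestricted experiments. Like them, we impose one obedience constraint per period and price these constraints by a cumulative multiplier; see also \cite{MM}. That reduction is not new, and it does not by itself order the principal's decisions across time.

\textbf{Long-term-optimizing receivers and an evolving state.} Apart from \cite{FT}, solutions are known for particular processes. Examples are Ball's model of repeated actions, in which delayed reporting is optimal \cite{Ball}, and the funding of a two-stage project \cite{Senkov}. Tang and Subramanian \cite{TS} give a backward induction for finite chains when the principal commits one period at a time to public experiments. We know of no earlier result that establishes disclosure deadlines for a general class of chains, or that solves the problem of \cite{FT} with noisy observations.

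\textbf{Tools.} Our stopping regions are barriers in the sense of Root \cite{Root}. Proving such a shape by moving a continuation rule to an earlier time is an idea familiar from optimal Skorokhod embedding \cite{BCH}. Reversed hazard rate monotonicity is studied in \cite{Kijima}. Quasi-stationary distributions of detection statistics go back to Pollak \cite{Pollak}.

\subsection{Contribution}

Theorem \ref{T1} shows that a deadline mechanism is optimal for every chain that is monotone in the reversed hazard rate order, under the payoff and summability assumptions of Section \ref{sec:model}. The state space may be finite or continuous, and the horizon finite or infinite. The theorem covers a principal with noisy observations whenever the log-likelihood ratio has a log-concave distribution function after the jump. A four-state example shows that the theorem fails under stochastic monotonicity alone.

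Two further theorems concern noisy detection over an infinite horizon. Under a total positivity condition, Theorem \ref{T2} shows that the optimal alarm is unique and identifies the limit of its thresholds. The no-information phase of \cite{FT} survives, while the randomization and the full-information phase disappear. Theorem \ref{T3} needs no monotonicity. It gives the exact exponent of the principal's loss from noise as the delay cost tends to zero.

\subsection{Organization of the Paper}

Sections \ref{sec:model} and \ref{sec:problem} contain the model and the principal's problem. Section \ref{sec:solution} establishes the optimality of deadlines. Section \ref{sec:results} presents the counterexample and the results on noisy detection, and Section \ref{sec:conclusion} concludes. Proofs omitted from the text are in the appendices.

\section{Model}\label{sec:model}

Time runs over $t=1,\dots,T$, where $T\le\infty$. The principal observes a process $X_t$ with values in a Borel set $\cX\subseteq\mathbb R$. Higher states are worse. With respect to all of his information, $X$ is a Markov chain with kernel $P$ and initial law $\nu_1$.

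The principal commits to a mechanism, which at each time sends a message that may depend on everything he has observed and on private randomization. The detector sees only the messages. After each message she either keeps silent or declares, and a declaration ends the process. If she declares at time $\tau\in\{1,\dots,T+1\}$, her cost and his utility are
\begin{equation}\label{payoffs}
J^D=\sum_{t<\tau}\delta^{t-1}f(X_t),\qquad U^P=\sum_{t<\tau}\delta^{t-1}a_t(X_t),
\end{equation}
where $\delta\in(0,1]$. Here $f(x)$ is her net cost of waiting one more period, and it may have either sign. She minimizes her expected cost and breaks ties in his favor. We use three assumptions.

\begin{itemize}
\item[(A1)] The function $f$ is bounded and nondecreasing. The rewards $a_t(x)$ are bounded, strictly positive, and nonincreasing in both $t$ and $x$.
\item[(A2)] The chain is monotone in the reversed hazard rate order. That is, $F(x,y)=P(x,(-\infty,y])$ satisfies
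\[
F(x,y)F(x',y')\ge F(x,y')F(x',y)\qquad\text{for }x<x',\ y<y'.
\]
\item[(A3)] For some $\kappa>0$, $\ \sum_{t=1}^T\delta^{t-1}\E(\kappa-f(X_t))^+<\infty$.
\end{itemize}

Assumption (A1) allows any strictly increasing concave utility of $\tau$ when $\delta=1$. Assumption (A3) is automatic if $T<\infty$ or $\delta<1$.

A kernel is called TP$_n$ if all of its minors of order at most $n$ are nonnegative. Assumption (A2) holds whenever $P$ has a TP$_2$ density. This includes nonexplosive birth--death processes and one-dimensional diffusions observed at integer times \cite{Karlin}. It also holds if $X_{t+1}$ is a nondecreasing function of $X_t$ plus independent noise with a log-concave distribution function. Letting $y'\to\infty$ shows that (A2) implies stochastic monotonicity: $P$ maps nonincreasing functions to nonincreasing functions.

\medskip
\noindent\textbf{The noisy detection model.} Fix $q\in(0,1)$ and $c>0$, and put $\beta=1-q$. A jump occurs at time $\theta$, where $\PP(\theta=t)=q\beta^{t-1}$ for $t\ge1$. The principal observes $Y_1,Y_2,\dots$. Given $\theta$, these are independent, with law $G_0$ for $t<\theta$ and $G_1$ for $t\ge\theta$. The two laws are distinct and mutually absolutely continuous, and $L=dG_1/dG_0$. The principal's utility is $\tau-1$, and the detector minimizes
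\[
J(\tau)=\PP(\tau<\theta)+c\,\E(\tau-\theta)^+ .
\]
The posterior $X_t=\PP(\theta\le t\mid Y_1,\dots,Y_t)$ is a Markov chain on $[0,1)$ with $X_0=0$. Writing $\bar x=x+q(1-x)$, we have
\[
\logit X_{t+1}=\logit \bar X_t+\log L(Y_{t+1}),\qquad \E[X_{t+1}\mid X_t]=\bar X_t .
\]
Since $\PP(\theta=t+1,\tau>t)=q\,\E[1-X_t;\tau>t]$,
\begin{equation}\label{noisycost}
J(\tau)=\beta+\E\sum_{1\le t<\tau}f(X_t),\qquad f(x)=cx-q(1-x)=(c+q)(x-p^*),\qquad p^*=\frac q{c+q}.
\end{equation}
This is \eqref{payoffs} with $\delta=1$ and $a_t\equiv1$. Assumption (A1) holds, and (A3) holds with $\kappa=c$ because $\E(1-X_t)=\beta^t$. Without information, the detector's earliest optimal declaration time is $\tau^{No}=\min\{t:1-\beta^t\ge p^*\}$. We denote its cost by $J^{No}$.

\begin{remark}
Taking $X_t=1_{\{\theta\le t\}}$ in \eqref{noisycost} gives the perfectly informed principal of \cite{FT}. There is one difference of convention for finite $T$: they charge no false alarm to a detector who stays silent throughout, whereas we treat her as declaring at $T+1$.
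\end{remark}

\section{The Dynamic Information Design Problem}\label{sec:problem}

\subsection{Problem Formulation}

For a measure $\mu$, write $\mu h=\int h\,d\mu$ and $|\mu|=\mu 1$. A mechanism and a strategy of the detector determine the measures $\mu_t(dx)=\PP(\tau>t,\,X_t\in dx)$. They satisfy
\begin{equation}\label{flow}
0\le\mu_t\le\nu_t,\qquad\text{where }\nu_{t+1}=\mu_tP .
\end{equation}
We call any sequence satisfying \eqref{flow} a \emph{flow}.

A \emph{direct mechanism} is a sequence of functions $\rho_t:\cX\to[0,1]$. At time $t$ it recommends silence with probability $\rho_t(X_t)$. Otherwise it raises an alarm, which recommends declaring, and it gives no further information. If the recommendations are followed, its flow is $\mu_t=\rho_t\nu_t$. Every flow arises in this way.

The detector can always replace $\tau$ by $\min(\tau,t)$. Hence the flow of any best response is feasible for the problem
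\begin{equation}\tag{P}\label{P}
\max_{\text{flows }\mu}\ \sum_{t=1}^T\delta^{t-1}\mu_ta_t
\qquad\text{subject to}\qquad
Z_t:=\sum_{s=t}^T\delta^{s-1}\mu_sf\le0\quad\text{for all }t .
\end{equation}
By (A3), each $Z_t$ is well defined in $(-\infty,\infty]$, and
\begin{equation}\label{tail}
\kappa\sum_{s\ge t}\delta^{s-1}|\mu_s|\le Z_t+e_t,\qquad e_t:=\sum_{s\ge t}\delta^{s-1}\E(\kappa-f(X_s))^+ .
\end{equation}
When $T=\infty$, $e_t\to0$.

\begin{lemma}\label{Ldirect}
Suppose that $f$ and $a$ are bounded, $a>0$, and (A3) holds. Then \eqref{P} has a solution. A direct mechanism whose flow solves \eqref{P} is obeyed by the detector and is optimal among all mechanisms.
\end{lemma}

\subsection{Features of the Problem}

Attach a multiplier $\ell_t\ge0$ to the constraint at time $t$, and let $\Lambda_t=\ell_1+\dots+\ell_t$. The Lagrangian
\[
\cL(\mu,\Lambda)=\sum_t\delta^{t-1}\mu_ta_t-\sum_t\ell_tZ_t=\sum_t\delta^{t-1}\mu_t(a_t-\Lambda_tf)
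\]
defines an ordinary stopping problem. Its continuation values satisfy
\begin{equation}\label{bellman}
V_t=a_t-\Lambda_tf+\delta PV_{t+1}^+,\qquad V_{T+1}=0\ \text{ if }T<\infty .
\end{equation}
Suppose that $\Lambda$ and $V$ are bounded and that $\sum_t\delta^{t-1}|\mu_t|<\infty$. Substituting \eqref{bellman} in $\cL$ and using $\nu_{t+1}=\mu_tP$ gives
\begin{equation}\label{gap}
\cL(\mu,\Lambda)=\nu_1V_1^+-\sum_t\delta^{t-1}\big[\mu_tV_t^-+(\nu_t-\mu_t)V_t^+\big].
\end{equation}
So the Lagrangian is maximized by continuing where $V_t>0$ and stopping where $V_t<0$.

This yields a threshold at each time but does not compare different times. The weight $\Lambda_t$ on the detector's cost grows, but $f$ changes sign. A larger weight penalizes waiting in bad states and rewards waiting in good ones. If a bad state can recover, it may therefore become more attractive to conceal it as time passes. Feature 1 of Section \ref{sec:results} shows that this can happen at the optimum. To exclude it we must use the information that complementary slackness gives about the times at which $\Lambda$ grows.

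\section{An Optimal Sequential Information Disclosure Mechanism}\label{sec:solution}

\begin{definition}\label{Ddeadline}
A direct mechanism is a \emph{deadline mechanism} if $\rho_{t'}(x')>0$ implies $\rho_t(x)=1$ for all $(t,x)\ne(t',x')$ with $t\le t'$ and $x\le x'$.
\end{definition}

In such a mechanism, the deadline $n(x)=\inf\{t:\rho_t(x)<1\}$ is nonincreasing in $x$ and may be infinite. We have $\rho_t(x)=1$ for $t<n(x)$ and $\rho_t(x)=0$ for $t>n(x)$. Thus the alarm is raised when the state crosses a nonincreasing threshold. The principal randomizes at no more than one time for each state, and in no more than one state at each time. With two states and an infinite deadline for the good one, these are the time-based prioritized mechanisms of \cite{FT}.

\begin{theorem}\label{T1}
Assume (A1)--(A3). For every initial law and every horizon $T\le\infty$, there is a deadline mechanism that the detector obeys and that is optimal among all mechanisms.
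\end{theorem}

\noindent\textbf{Outline of the proof of Theorem \ref{T1}.}
The multiplier grows only when an obedience constraint binds. At such a time the surviving paths have a nonnegative average value of $f$. In the first step we show that paths starting from the worst concealed state remain at least as bad as this average, even after conditioning on survival. In the second step we conclude that every increase of the multiplier counts against concealing that state, so concealing it one period earlier is at least as attractive. In the third step we remove ties by a perturbation and pass to the limit.

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}.}

\textbf{Step 1.} We need a preservation property of the reversed hazard rate order. It is a variant of the composition theorem in \cite{JKP}, and we include a proof in the appendix.

\begin{lemma}\label{Lorder}
Let $P$ satisfy (A2). Let $h\ge0$ be nonincreasing with $Ph<\infty$, and let $\varphi$ be bounded and nondecreasing on $\{h>0\}$. Then $Ph$ is nonincreasing, and $P(\varphi h)/Ph$ is nondecreasing on $\{Ph>0\}$.
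\end{lemma}

\textbf{Step 2.} The next lemma compares consecutive times and is the core of the argument.

\begin{lemma}\label{Lkey}
Assume (A1) and (A2). Let $\ell_s\ge0$ be summable, and let $V_s$ be uniformly bounded nonincreasing functions satisfying \eqref{bellman}. Let $\rho$ be a direct mechanism, with flow $\mu$, such that
\begin{itemize}
\item[(i)] each $\rho_s$ is nonincreasing and $\rho_sV_s=V_s^+$;
\item[(ii)] $\mu_sf\ge0$ whenever $\ell_s>0$;
\item[(iii)] $|\mu_s|\to0$ if $T=\infty$.
\end{itemize}
If $t<T$ and $\mu_{t+1}\neq0$, then $V_t\ge\inf(a_t-a_{t+1})$ on the set $\{\rho_{t+1}>0\}$.
\end{lemma}

\textbf{Step 3.} Fix a strictly decreasing function $\zeta:\cX\to[1,2]$. For finite $n\le T$ and $\varepsilon>0$, let $(\mathrm P_{n,\varepsilon})$ be problem \eqref{P} with horizon $n$, rewards $a_t+\varepsilon2^{-t}\zeta$, and constraints $Z_t\le\varepsilon$. The set of flows is convex and compact (Appendix \ref{Adirect}), so this problem has a solution $\mu$.

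The zero flow satisfies all $n$ constraints strictly. Hence there are multipliers $\ell_t\ge0$ such that $\mu$ maximizes the Lagrangian and $Z_t=\varepsilon$ whenever $\ell_t>0$. At such a time, with $Z_{n+1}=0$,
\[
\delta^{t-1}\mu_tf=Z_t-Z_{t+1}\ge0 .
\]
By backward induction, each $V_t$ is strictly decreasing. By \eqref{gap}, $\mu$ is the flow of a mechanism with $\rho_t=1$ on $\{V_t>0\}$ and $\rho_t=0$ on $\{V_t<0\}$. Since $V_t$ has at most one zero, $\rho_t$ is nonincreasing.

Lemma \ref{Lkey} now shows that, if $\mu_{t+1}\ne0$, then $V_t\ge\varepsilon2^{-t-1}$, and hence $\rho_t=1$, on $\{\rho_{t+1}>0\}$. Reset $\rho_t\equiv0$ at all times with $\mu_t=0$. This leaves the flow unchanged and gives a deadline mechanism that solves $(\mathrm P_{n,\varepsilon})$.

Let $\mu^*$ solve \eqref{P}, with value $v$, and let $\varepsilon_j=1/j$. If $T<\infty$, put $n_j=T$. If $T=\infty$, use \eqref{tail} to choose $n_j\to\infty$ such that truncating $\mu^*$ after $n_j$ changes its value and each $Z_t$ by at most $\varepsilon_j$. In both cases the truncation is feasible for $(\mathrm P_{n_j,\varepsilon_j})$. Let $\rho^j$ be a deadline solution of that problem, extended by zero. Its value in \eqref{P} is at least $v-3\varepsilon_j$, and it satisfies $Z_t\le\varepsilon_j$ for all $t$.

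By Helly's selection theorem and a diagonal argument, a subsequence satisfies $\rho^j_t\to\rho_t$ pointwise for every $t$. Definition \ref{Ddeadline} is preserved by pointwise limits. By dominated convergence, the flows converge in total variation at each time. By \eqref{tail}, their discounted tails from time $t$ are at most $(\varepsilon_j+e_t)/\kappa$. So the values and all the $Z_t$ converge, and the flow of $\rho$ solves \eqref{P}. Lemma \ref{Ldirect} completes the proof. \qed

\begin{corollary}\label{Cnoisy}
In the noisy detection model, suppose that the distribution function $H$ of $\log L$ under $G_1$ is log-concave. Then (A2) holds. Consequently, for every $T\le\infty$, a deadline mechanism based on the principal's posterior is optimal.
\end{corollary}

\begin{proof}
Let $P_1$ be the transition kernel of $X$ when the next observation is drawn from $G_1$. Then $P_1(x,[0,y])=H(\logit y-\logit\bar x)$, so $P_1$ satisfies (A2). The predictive law of the next observation has density $\bar x+(1-\bar x)/L=\bar x/y$ with respect to $G_1$, where $y$ is the resulting posterior. Thus $P(x,dy)=(\bar x/y)P_1(x,dy)$. For $y<y'$, apply Lemma \ref{Lorder} to $P_1$, whose values lie in $(0,1)$, with $h(z)=z^{-1}1_{\{z\le y'\}}$ and $\varphi(z)=-1_{\{z\le y\}}$. It shows that $F(x,y)/F(x,y')$ is nonincreasing in $x$ on the lower set where it is defined. This is (A2).
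\end{proof}

\section{Results and Discussion}\label{sec:results}

\textbf{Feature 1. Stochastic monotonicity does not suffice.}
Let $\cX=\{1,2,3,4\}$. From state $x$ the chain moves to $1$ with probability $1/5$ and to $\min(x+1,4)$ with probability $4/5$. This chain is stochastically monotone. Take $T=3$, $\delta=1$, $a_t\equiv1$,
\[
f=(-2,0,1,8),\qquad \nu_1=\tfrac14(1,0,2,1).
\]
For $\Lambda=(\frac15,\frac15,1)$, recursion \eqref{bellman} gives
\[
V_3=(3,1,0,-7),\qquad V_2=\tfrac15(14,8,7,0),\qquad V_1=\tfrac1{25}(81,67,34,-1).
\]
Consider the flow
\[
\mu_1=\tfrac14(1,0,2,0),\qquad \mu_2=\tfrac1{80}(12,16,0,3),\qquad \mu_3=\tfrac1{400}(31,48,62,0),
\]
for which $\nu_2=\frac1{80}(12,16,0,32)$ and $\nu_3=\frac1{400}(31,48,64,12)$. It has $\mu_tf=0$ for every $t$, and it maximizes $\cL(\cdot,\Lambda)$ by \eqref{gap}. So it solves \eqref{P}.

Every solution must therefore maximize $\cL(\cdot,\Lambda)$ and satisfy $Z_1=Z_3=0$. These conditions force the same $\mu_1$ and $\mu_2$. Thus state $4$ triggers the alarm with certainty at time $1$, and is concealed with positive probability at time $2$. No deadline mechanism is optimal.

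\medskip
\noindent\textbf{Feature 2. With noise, there is no full-information phase.}
Consider the noisy detection model under the following condition.
\begin{itemize}
\item[(B)] Under $G_1$, $\log L$ has a continuous, strictly positive density $g$ on $\mathbb R$, and the kernel $g(y-x)$ is TP$_3$.
\end{itemize}
Condition (B) holds for every shift in the mean of Gaussian observations. It implies that $g$, and hence $H$, is log-concave.

For $b\in(0,1)$, let $Q_b$ be the limit of the law of $X_t$ given $X_1,\dots,X_t<b$. This is the quasi-stationary distribution. Lemma \ref{Lqsd} shows that it exists, and that exactly one $b^*\in(0,1)$ satisfies
\begin{equation}\label{bstar}
\int x\,Q_{b^*}(dx)=\frac q{c+q}.
\end{equation}
Let $b^S$ be Shiryaev's threshold, at which the detector would declare if she saw the observations herself.

\begin{theorem}\label{T2}
In the noisy detection model with $T=\infty$, assume (B). There are thresholds $1\ge b_1\ge b_2\ge\cdots$ such that every optimal mechanism induces, almost surely, the declaration time
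\[
\tau^*=\inf\{t\ge1:X_t\ge b_t\}.
\]
Moreover:
\begin{itemize}
\item[(i)] $b_t=1$ for $t<\tau^{No}$, and the detector's cost equals $J^{No}$.
\item[(ii)] $b_t\downarrow b^*$, and $b^*>b^S$.
\item[(iii)] The law of $X_t$ given $\tau^*>t$ converges weakly to $Q_{b^*}$.
\item[(iv)] The obedience constraint binds at infinitely many times.
\end{itemize}
\end{theorem}

By (i), the mechanism begins with a no-information phase, as in \cite{FT}. By (ii), at every time the principal conceals the posteriors in $(b^S,b^*)$, at which an informed detector would declare. By (iii), her belief that the jump has occurred, given no alarm, tends to $p^*$. This is the belief at which she would be indifferent to waiting one more period without any promise of future information.

\medskip
\noindent\textbf{Feature 3. The price of noise.}
Let $v(c)$ be the principal's optimal expected utility in the noisy detection model with $T=\infty$. Let $v^\circ(c)$ be the corresponding utility when he observes the jump directly.

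\begin{theorem}\label{T3}
Fix $q\in(0,1)$ and any distinct, mutually absolutely continuous laws $G_0,G_1$. There is a unique $u\in(\frac12,1)$ with
\begin{equation}\label{root}
\int L^u\,dG_0=(1-q)^{2u-1}.
\end{equation}
We have $v^\circ(c)=1/q-1+J^{No}/c$ and, as $c\to0$,
\[
v^\circ(c)-v(c)=c^{\frac{2u-1}{1-u}+o(1)} .
\]
\end{theorem}

The exponent is positive. So, for small delay costs, even weakly informative observations give the principal the utility of perfect information up to a vanishing additive error. Some disclosure is needed for this. By \eqref{budget} below, a principal who says nothing loses $(1/q+1/c)\beta^{\tau^{No}}\ge\beta/q$ for every $c$.

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A3), the single deadline of \cite{FT} becomes a schedule of deadlines, one for each state. This structure depends on an order that survives conditioning on the absence of an alarm, and stochastic monotonicity alone does not deliver it. In infinite-horizon detection under (B), the optimal alarm is unique, and its thresholds approach a limit strictly above the one the detector would choose.

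We do not obtain the individual thresholds in closed form. They are determined by \eqref{bellman} at a solution of the convex dual problem in Appendix \ref{AT2}. We also leave open whether the greedy mechanism of Appendix \ref{AT3}, which attains the optimal exponent, is exactly optimal for Gaussian observations.

\appendix

\section{Proof of Lemma \ref{Ldirect}}\label{Adirect}

Each $\mu_t$ is dominated by the law of $X_t$. Identify it with its density, which takes values in $[0,1]$, and give the set of flows the product of the weak$^*$ topologies. The conditions \eqref{flow} are linear and closed, so this set is convex and compact. By \eqref{tail}, all feasible flows lie in the closed subset on which $\kappa\sum_{s\ge t}\delta^{s-1}|\mu_s|\le e_t$ for every $t$. On this subset the objective and all the $Z_t$ are finite and continuous. The zero flow is feasible, so \eqref{P} has a solution.

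Let $\tau$ be the alarm time of a direct mechanism whose flow is a solution. After an alarm at time $t$ the detector learns nothing more. She therefore chooses a time $m\in\{t,\dots,T+1\}$ that minimizes
\[
\sum_{t\le s<m}\delta^{s-1}\E[f(X_s);\tau=t].
\]
A minimizer $m(t)$ exists, because by (A3) these partial sums converge in $(-\infty,\infty]$. Take $m(t)=t$ whenever this is a minimizer. Let $\sigma=m(\tau)$, with $\sigma=T+1$ if there is no alarm.

On the event $\{\tau>t\}$, continuing according to $\sigma$ adds at most $Z_t\le0$ to her expected cost. So she never gains by declaring before the alarm, and $\sigma$ is a best response. Its flow is therefore feasible for \eqref{P}. Since $\sigma\ge\tau$ and $a>0$, optimality forces $\sigma=\tau$ almost surely. Thus the mechanism is obeyed. It is optimal because every best response to every mechanism has a feasible flow. \qed

\section{Proof of Lemma \ref{Lorder}}

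Stochastic monotonicity gives the first claim. For the second, fix $x<x'$ and write $\pi=P(x,\cdot)$ and $\pi'=P(x',\cdot)$. Extend $\varphi$ to a bounded nondecreasing function on $\cX$. It is then a constant minus a positive mixture of indicators of lower sets. So it suffices to show, for every lower set $D$, that
\begin{equation}\label{cross}
\pi(h1_D)\,\pi'(h1_{D^c})\ge\pi'(h1_D)\,\pi(h1_{D^c}).
\end{equation}
This is trivial if $\pi'(D)=0$. Otherwise let $\gamma=\pi(D)/\pi'(D)$. By taking limits, (A2) extends to any two nested lower sets. It gives $\pi(E)\ge\gamma\pi'(E)$ for lower sets $E\subseteq D$, and the reverse inequality for lower sets $E\supseteq D$. Hence every lower set $E$ satisfies
\[
\pi(E\cap D)\ge\gamma\pi'(E\cap D),\qquad \pi(E\setminus D)\le\gamma\pi'(E\setminus D).
\]
Integrating over the level sets $E=\{h>z\}$ gives $\pi(h1_D)\ge\gamma\pi'(h1_D)$ and $\pi(h1_{D^c})\le\gamma\pi'(h1_{D^c})$. These imply \eqref{cross}. \qed

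\section{Proof of Lemma \ref{Lkey}}

Put $\Delta_s=V_{s-1}-V_s$ and $\eta=\inf(a_t-a_{t+1})$. If $T<\infty$, put $\rho_{T+1}=0$ and $\mu_{T+1}=0$. By (i), $V_s^+-V_{s+1}^+\ge\rho_{s+1}\Delta_{s+1}$. Subtracting consecutive instances of \eqref{bellman} therefore gives
\begin{equation}\label{diff}
\Delta_s\ge(a_{s-1}-a_s)+\ell_sf+\delta P(\rho_{s+1}\Delta_{s+1}).
\end{equation}
Define operators by $M_{t+1}h=h$ and $M_{s+1}h=M_sP(\rho_{s+1}h)$. Then $\mu_{t+1}M_s=\mu_s$. Let $N_s=M_s1$ and $K_s=M_sf$. For a path that is concealed in state $x$ at time $t+1$, $N_s(x)$ is its probability of surviving through time $s$, and $K_s(x)/N_s(x)$ is the conditional mean of $f(X_s)$.

Iterating \eqref{diff} shows that, for every finite $n$ with $t<n\le T$,
\begin{equation}\label{iterate}
\Delta_{t+1}\ge\eta+\sum_{s=t+1}^n\delta^{s-t-1}\ell_sK_s-B\,N_{n+1},\qquad B=\sup_s\|\Delta_s\|_\infty .
\end{equation}
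By repeated use of Lemma \ref{Lorder}, $N_s$ is nonincreasing and $K_s/N_s$ is nondecreasing on $\{N_s>0\}$.

The measure $\mu_{t+1}$ is carried by the nonempty lower set $C=\{\rho_{t+1}>0\}$. Choose $x_1\le x_2\le\cdots$ in $C$ such that every point of $C$ is at most some $x_j$. We claim that
\begin{equation}\label{top}
\liminf_jK_s(x_j)\ge0\qquad\text{whenever }\ell_s>0 .
\end{equation}
If $N_s(x_j)=0$ for some $j$, then $K_s(x_i)=0$ for all $i\ge j$. Otherwise $N_s>0$ on $C$, so $|\mu_s|>0$, and by (ii)
\[
\lim_j\frac{K_s(x_j)}{N_s(x_j)}=\sup_C\frac{K_s}{N_s}\ge\frac{\mu_{t+1}K_s}{\mu_{t+1}N_s}=\frac{\mu_sf}{|\mu_s|}\ge0 .
\]
Since $N_s\le1$, this proves \eqref{top}.

Next, $\lim_jN_{n+1}(x_j)=\inf_CN_{n+1}\le|\mu_{n+1}|/|\mu_{t+1}|$. So \eqref{iterate} and \eqref{top} give
\[
\liminf_j\Delta_{t+1}(x_j)\ge\eta-B\,|\mu_{n+1}|/|\mu_{t+1}| .
\]
The last term vanishes on taking $n=T$, or on letting $n\to\infty$ and using (iii). Finally, $V_{t+1}\ge0$ on $C$ by (i), and $V_t$ is nonincreasing. Hence $V_t(x)\ge\lim_jV_t(x_j)\ge\eta$ for every $x\in C$. \qed

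\section{Proof of Theorem \ref{T2}}\label{AT2}

By the proof of Corollary \ref{Cnoisy}, $P$ has the density
\[
p(x,y)=\frac{\bar x\,g(\logit y-\logit\bar x)}{y^2(1-y)},\qquad 0<y<1 .
\]
It is positive, continuous and TP$_3$. By Scheff\'e's lemma, $x\mapsto P(x,\cdot)$ is continuous in total variation.

We use the following \emph{comparison principle}. If two threshold rules satisfy $b_t\le b'_t$ for all $t$, and their initial laws are ordered in the same direction by likelihood ratio, then so are their laws conditional on survival. Indeed, this order is preserved by TP$_2$ kernels \cite{Karlin}, and by truncating the two laws at $b_t$ and $b'_t$ respectively.

\begin{lemma}\label{Lqsd}
For each $b\in(0,1)$ there is a unique probability $Q_b$ on $[0,b]$ such that $(Q_bP)|_{[0,b]}=r_bQ_b$ for some $r_b\in(0,1)$. Under the constant threshold $b$, the law conditional on survival converges to $Q_b$ from every initial law. The map $b\mapsto Q_b$ is weakly continuous, its mean $m(b)$ is strictly increasing, and \eqref{bstar} has a unique solution.
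\end{lemma}

\begin{proof}
The operator $h\mapsto P(h1_{[0,b]})$ on $C[0,b]$ is strongly positive, and it is compact by the Arzel\`a--Ascoli theorem. By the Krein--Rutman theorem \cite{KR}, its spectral radius $r_b$ is a simple eigenvalue that strictly dominates the rest of the spectrum, with a strictly positive eigenfunction and a positive eigenmeasure $Q_b$. This gives the convergence, and hence uniqueness. Also $r_b<1$ because $p>0$.

If $b_j\to b$ and $h\in C[0,1]$, then $P(h1_{[0,b_j]})\to P(h1_{[0,b]})$ uniformly on compact subsets of $[0,1)$. So every weak limit of $Q_{b_j}$ satisfies the equation that defines $Q_b$. This proves continuity.

For $b<b'$, comparison shows that $Q_{b'}$ stochastically dominates $Q_b$. Since $Q_{b'}$ charges $(b,b')$, we get $m(b)<m(b')$. Clearly $m(p^*)<p^*$. Comparing the initial laws $\delta_0$ and $Q_b$ gives $m(b)\ge\E[X_t\mid X_1,\dots,X_t<b]$, and the right side tends to $1-\beta^t$ as $b\uparrow1$. Hence $m(b)\to1$, and $b^*$ exists and is unique.
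\end{proof}

In the rest of this appendix, solutions of \eqref{bellman} are the increasing limits of the finite-horizon solutions.

\begin{lemma}\label{Llambda}
We have $b^S<b^*$. There is $\lambda^*>1/c$ such that, for $\Lambda\equiv\lambda^*$, the solution $V_t\equiv V^*$ of \eqref{bellman} is bounded, positive on $[0,b^*)$, and negative on $(b^*,1)$.
\end{lemma}

\begin{proof}
For $\gamma>0$ let
\[
W_\gamma(x)=\sup_\sigma\E_x\sum_{j=0}^{\sigma-1}\big[q(1-X_j)-\gamma X_j\big],
\]
where $X_0=x$ and $\sigma\ge1$ ranges over bounded stopping times. Then $W_\gamma=q(1-x)-\gamma x+PW_\gamma^+$, and
\[
q(1-x)-\gamma x\le W_\gamma(x)\le1-x-\gamma x .
\]
So $W_\gamma$ is continuous and strictly decreasing, and it has one zero in $(0,1)$. For $\gamma=c$ this zero is $b^S$.

Integrating $W_c=-f+P(W_c1_{[0,b^S]})$ against $Q_{b^S}$ gives
\[
Q_{b^S}f=-(1-r_{b^S})\,Q_{b^S}W_c<0 .
\]
Thus $m(b^S)<p^*$. Hence $b^S<b^*$ and $W_c(b^*)<0$.

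The map $\gamma\mapsto W_\gamma(b^*)$ is convex, hence continuous, and it is positive for small $\gamma$. So it vanishes at some $\gamma\in(0,c)$. Choose $\lambda^*>1/c$ with $\gamma=q(\lambda^*c-1)/(1+\lambda^*q)$. Then $1-\lambda^*f$ is a positive multiple of $q(1-x)-\gamma x$, and $V^*$ is the same multiple of $W_\gamma$.
\end{proof}

\begin{lemma}\label{Lcross}
Let $\mu$ be the flow of a threshold rule with $b_s\ge b^*$ for $s<t$ and $b_t=b^*$, and put $\mu_0=\delta_0$. If $\mu_tf>0$, then $\mu_{t-1}f>0$.
\end{lemma}

\begin{proof}
Write $Q=Q_{b^*}$, $r=r_{b^*}$ and $\omega=QP$. Let $h_s$ be the ratio of the densities of $\nu_s$ and $\omega$. We first show that $h_s$ is quasi-convex for $s\le t$. By TP$_2$, $h_1$ is nonincreasing.

Suppose that $h_s$ is quasi-convex, where $s<t$, and let $\gamma>0$. The density of $\mu_s-\gamma rQ$ with respect to $\omega$ equals $h_s-\gamma$ below $b^*$ and is nonnegative above $b^*$. So the set where it is negative is an interval. We use the variation diminishing theorem \cite[Chapter 5]{Karlin}: if a function has at most two sign changes, a TP$_3$ kernel does not increase their number, and it preserves the order of the signs when their number is unchanged. The image of $\mu_s-\gamma rQ$ under $P$ has density $h_{s+1}-\gamma r$ with respect to $\omega$. This function therefore cannot show the signs $-,+,-$. As $\gamma$ is arbitrary, $h_{s+1}$ is quasi-convex.

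Now let $\psi=h_t-Qh_t$. Since $Q$ has mean $p^*$ and $\mu_tf>0$,
\begin{equation}\label{moments}
\int_0^{b^*}\psi\,d\omega=0,\qquad\int_0^{b^*}y\,\psi(y)\,\omega(dy)>0 .
\end{equation}
Hence there are $y_1<y_2<b^*$ with $\psi(y_1)<0<\psi(y_2)$. Otherwise $(y-y_0)\psi(y)\le0$ on $(0,b^*)$ for some $y_0$, contrary to \eqref{moments}. By quasi-convexity, $\psi$ is positive and nondecreasing on $[y_2,1)$.

The mean of $\omega$ is $\bar p=p^*+q(1-p^*)$. So $\int_{b^*}^1(y-\bar p)\,d\omega=r(\bar p-p^*)>0$. Chebyshev's inequality for two nondecreasing functions then gives $\int_{b^*}^1(y-\bar p)\psi\,d\omega\ge0$. Together with \eqref{moments}, this yields
\[
0<\int_0^1(y-\bar p)\psi\,d\omega=\int_0^1(y-\bar p)\,d\nu_t=\frac\beta{c+q}\,\mu_{t-1}f .\qedhere
\]
\end{proof}

We now prove the theorem. We cap the multipliers at $\lambda^*$, which allows the principal to violate obedience at a price. We then show that he does not do so.

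\medskip
\textbf{Step 1: a saddle point.} Let $\mathcal D$ be the set of nondecreasing sequences $\Lambda$ with values in $[0,\lambda^*]$. It is convex and compact in the product topology. Let $\mathcal M$ be the convex set of flows with $\sum_t|\mu_t|<\infty$. On $\mathcal M\times\mathcal D$, the Lagrangian is affine in each variable and continuous in $\Lambda$. Fan's minimax theorem \cite{Fan} gives $\min_\Lambda\sup_\mu\cL=\sup_\mu\min_\Lambda\cL$.

For $\mu\in\mathcal M$ we have $Z_t\to0$, so
\begin{align*}
\min_{\Lambda\in\mathcal D}\cL(\mu,\Lambda)&=\sum_s|\mu_s|-\lambda^*\sup_tZ_t\\
&=\inf_t\Big[\sum_{s<t}|\mu_s|-(\lambda^*c-1)\sum_{s\ge t}|\mu_s|+\lambda^*(c+q)\sum_{s\ge t}\mu_s(1-x)\Big].
\end{align*}
Here $\lambda^*c>1$ and $\mu_s(1-x)\le\beta^s$. So the last expression is upper semicontinuous on the compact set of all flows, and it equals $-\infty$ outside $\mathcal M$. It therefore attains its maximum in $\mathcal M$. Hence $\cL$ has a saddle point $(\mu,\Lambda)$. With $z=\sup_tZ_t\ge0$, the minimality of $\Lambda$ gives
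\begin{equation}\label{slack}
\ell_t>0\ \Longrightarrow\ Z_t=z,\qquad\qquad z>0\ \Longrightarrow\ \lim_t\Lambda_t=\lambda^* .
\end{equation}

\textbf{Step 2: decreasing thresholds.} We have $\sum_t(1-c\Lambda_t)^+<\infty$. Otherwise, since $f\le c$ and $\Lambda$ is monotone, deterministic stopping times would make $\cL(\cdot,\Lambda)$ unbounded. In particular $\Lambda\not\equiv0$.

Since $1-\Lambda_tf\le(1-c\Lambda_t)^++\lambda^*(c+q)(1-x)$, the functions $V_t$ are uniformly bounded. They are nonincreasing and are positive on $[0,p^*]$. Each has at most one zero, because $V_t\ge1$ if $\Lambda_t=0$ and $V_t$ is strictly decreasing otherwise. Let $b_t=\sup\{x:V_t(x)>0\}$.

By \eqref{gap} and finite-horizon approximation, $\sup_{\mathcal M}\cL(\cdot,\Lambda)=\nu_1V_1^+$. The measures $\nu_t$ have no atoms. So \eqref{gap} shows that $\mu$ is the only maximizer, and that it is the flow of $\rho_t=1_{\{V_t>0\}}$. In particular, no $\mu_t$ vanishes. By \eqref{slack}, $\mu_tf=Z_t-Z_{t+1}\ge0$ whenever $\ell_t>0$. Lemma \ref{Lkey} gives $V_t\ge0$ on $[0,b_{t+1})$, and therefore $b_t\ge b_{t+1}$.

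\medskip
\textbf{Step 3: the limit.} Start the chain at $X_0=x<b^*$, and let $\sigma=\min\{j\ge1:X_j\ge b^*\}$, which is integrable. The function
\[
R(\lambda)=\E_x\sum_{j=0}^{\sigma-1}\big(1-\lambda f(X_j)\big)
\]
is affine, with $R(0)>0$ and $R(\lambda^*)=V^*(x)>0$. By \eqref{bellman},
\[
V_t(x)\ge\E_x\sum_{j=0}^{\sigma-1}\big(1-\Lambda_{t+j}f(X_j)\big)\longrightarrow R\big(\lim_s\Lambda_s\big)>0 .
\]
Thus $\lim_tb_t\ge b^*$.

If $z>0$, then \eqref{slack} and $Z_t\to0$ give $\Lambda_t=\lambda^*$, and hence $b_t=b^*$, for all large $t$. Suppose instead that $z=0$ and $\lim_tb_t>b>b^*$. Comparison with the constant threshold $b$, for which $m(b)>p^*$, gives $\mu_tf>0$ for all large $t$. Then $Z_t>0$ for large $t$, a contradiction. In both cases $b_t\downarrow b^*$.

\medskip
\textbf{Step 4: obedience and uniqueness.} The set $\{t:Z_t=z\}$ is nonempty, by \eqref{slack} and $\Lambda\not\equiv0$. Suppose that it has a last element $t$. Then $\Lambda$ is constant from time $t$ on. So are the thresholds, and therefore $b_t=b^*$. Also $\mu_tf=Z_t-Z_{t+1}>0$. But $\mu_{t-1}f=Z_{t-1}-Z_t\le0$ if $t>1$, and $\mu_0f=-q$. This contradicts Lemma \ref{Lcross}.

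So $Z_t=z$ infinitely often, and $Z_t\to0$ forces $z=0$. Thus $\mu$ is feasible for \eqref{P}. Any feasible flow $\mu'$ lies in $\mathcal M$ by \eqref{tail}, and
\[
\sum_t|\mu'_t|\le\cL(\mu',\Lambda)\le\cL(\mu,\Lambda)=\sum_t|\mu_t| ,
\]
with equality throughout only if $\mu'=\mu$. A declaration time with flow $\mu$ equals $\tau^*$ almost surely. With Lemmas \ref{Ldirect} and \ref{Llambda}, this proves the first assertion, (ii) and (iv).

\medskip
\textbf{Step 5: the remaining claims.} Let $t_0$ be the first time with $\Lambda_{t_0}>0$. Then $b_t=1$ for $t<t_0$, and $Z_{t_0}=0$. So $J(\tau^*)=J(t_0)\ge J^{No}$. The detector can ignore all messages, so also $J(\tau^*)\le J^{No}$. Hence equality holds and $t_0\ge\tau^{No}$. This proves (i).

For any $b\in(b^*,1)$, the thresholds eventually lie in $[b^*,b]$. By comparison, every weak limit of $\mu_t/|\mu_t|$ lies between $Q_{b^*}$ and $Q_b$ in the stochastic order. Letting $b\downarrow b^*$ proves (iii). \qed

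\section{Proof of Theorem \ref{T3}}\label{AT3}

The function $\phi(s)=\log\int L^s\,dG_0-(2s-1)\log\beta$ is convex and continuous on $[\frac12,1]$, with $\phi(\frac12)<0<\phi(1)$. So it has a unique zero $u$ there, and $D:=\phi'(u)>0$. Put $w=1-u$.

For a declaration time $\tau$, let $\alpha=\PP(\tau<\theta)$. Then $\E\min(\tau,\theta)=\sum_{t\ge0}\PP(\tau>t,\theta>t)=(1-\alpha)/q$, and $\E(\tau-\theta)^+=(J(\tau)-\alpha)/c$. Hence
\begin{equation}\label{budget}
\E\tau=\frac1q+\frac{J(\tau)}c-\Big(\frac1q+\frac1c\Big)\alpha .
\end{equation}
Every best response has $J(\tau)\le J^{No}$.

\medskip
\textbf{The greedy flow.} A \emph{lower portion} of a measure is its restriction to some $[0,b)$, together with any part of its atom at $b$. In the spirit of \cite{Ely,RSV}, let $\mu_t$ be the largest lower portion of $\nu_t$ with $\mu_tf\le0$. For $t<\tau^{No}$ this gives $\mu_t=\nu_t$. For $t\ge\tau^{No}$, induction gives $\nu_tf\ge0$ and $\mu_tf=0$, because $Pf\ge f$. So this flow is feasible for \eqref{P} and has cost $J^{No}$.

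With perfect observation the same construction stops only in the bad state, so $\alpha=0$. By \eqref{budget} and Lemma \ref{Ldirect}, $v^\circ(c)=1/q-1+J^{No}/c$. Since $u/w-1=(2u-1)/(1-u)$, it remains to prove two bounds in the noisy model:
\begin{itemize}
\item[(a)] the greedy flow has $\alpha=O\big(c^{u/w}\log(1/c)\big)$;
\item[(b)] every feasible flow has $\alpha\ge c^{u/w+o(1)}$.
\end{itemize}
Let $\PP_0$ and $\PP_1$ be the laws under which all observations are drawn from $G_0$ and $G_1$, respectively. Constants below depend only on $q$, $G_0$ and $G_1$.

\medskip
\textbf{Proof of (a).} The posterior odds are
\[
\Phi_t=\frac{X_t}{1-X_t}=\sum_{i=1}^tq\beta^{-i}\prod_{j=t-i+1}^tL(Y_j).
\]
For an event $A$ determined by time $t$, we have $\PP(A,\theta>t)=\beta^t\PP_0(A)$ and
\begin{equation}\label{odds}
\E[f(X_t);A]=\beta^t\,\E_0[c\Phi_t-q;A].
\end{equation}
By subadditivity of $x\mapsto x^u$ and \eqref{root},
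\[
\E_0\Phi_t^u\le q^u\sum_{i=1}^t\beta^{-wi}\le C\beta^{-wt}.
\]
Let $B_t=\beta^t\big(q/(2cC)\big)^{1/w}$. Then
\[
c\,\E_0[\Phi_t;\Phi_t\le B_t]\le cB_t^w\,\E_0\Phi_t^u\le\frac q2,\qquad
\PP_0(\Phi_t>B_t)\le B_t^{-u}\,\E_0\Phi_t^u\le C'c^{u/w}\beta^{-t}.
\]
Let $n$ be the largest integer with $C'c^{u/w}\sum_{t=1}^n\beta^{-t}\le\frac12$. Then $n=O(\log(1/c))$ and $\beta^n=O(c^{u/w})$.

We claim that at each time $t\le n$ the greedy rule stops only if $\Phi_t>B_t$. Suppose that this holds before time $t$. Then $A=\{\tau\ge t,\ \Phi_t\le B_t\}$ has $\PP_0(A)\ge\frac12$ by the union bound. So $\E[f(X_t);A]\le0$ by \eqref{odds}. The event $A$ defines a lower portion of $\nu_t$, which the greedy rule therefore retains. This proves the claim, and
\[
\alpha=\sum_t\beta^t\,\PP_0(\tau=t)\le nC'c^{u/w}+\beta^{n}=O\big(c^{u/w}\log(1/c)\big).
\]

\textbf{Proof of (b).} The constraint $Z_t\le0$ implies $c\,\PP(\theta\le t<\tau)\le q\sum_{s\ge t}\beta^s=\beta^t$. Keeping only the event $\theta=1$ on the left, we obtain the first of the bounds
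\begin{equation}\label{errors}
\beta^{-t}\,\PP_1(\tau>t)\le\frac1{qc},\qquad \beta^t\,\PP_0(\tau\le t)\le\alpha .
\end{equation}
The second follows from the definition of $\alpha$.

We now use the classical change of measure for hypothesis testing \cite{Chernoff}. Let $\PP_u$ make the observations independent with law $\beta^{1-2u}L^u\,dG_0$. Under this law $\log L$ has mean $D+2\log\beta$ and finite variance. With $S_t=\sum_{j\le t}\log L(Y_j)$, the likelihood ratios up to time $t$ are
\[
\frac{d\PP_0}{d\PP_u}=\beta^{(2u-1)t}e^{-uS_t},\qquad\frac{d\PP_1}{d\PP_u}=\beta^{(2u-1)t}e^{wS_t}.
\]
By Chebyshev's inequality, there is a constant $K$ such that the event $\{|S_t-t(D+2\log\beta)|\le K\sqrt t\}$ has $\PP_u$-probability at least $\frac12$. Its intersection with $\{\tau>t\}$ or with $\{\tau\le t\}$ has probability at least $\frac14$. By \eqref{errors}, for every $t$,
\[
\frac1{qc}\ge\frac14e^{wDt-K\sqrt t}\qquad\text{or}\qquad\alpha\ge\frac14e^{-uDt-K\sqrt t}.
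\]
The smallest $t$ at which the first inequality fails satisfies $t=(1+o(1))\log(1/c)/(wD)$. At that time the second inequality gives $\alpha\ge c^{u/w+o(1)}$. \qed

\begin{thebibliography}{99}\small
\bibitem{ABSS} I. Arieli, Y. Babichenko, D. Shaiderman and X. Shi. Persuading while learning. arXiv:2407.13964.
\bibitem{Ball} I. Ball. Dynamic information provision: rewarding the past and guiding the future. \emph{Econometrica} 91, 2023.
\bibitem{BCH} M. Beiglb\"ock, A. Cox and M. Huesmann. Optimal transport and Skorokhod embedding. \emph{Invent. Math.} 208, 2017.
\bibitem{Chernoff} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 1952.
\bibitem{Ely} J. Ely. Beeps. \emph{Amer. Econ. Rev.} 107, 2017.
\bibitem{ES} J. Ely and M. Szydlowski. Moving the goalposts. \emph{J. Polit. Econ.} 128, 2020.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.
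\bibitem{FT} F. Farhadi and D. Teneketzis. Dynamic information design: a simple problem on optimal sequential information disclosure. arXiv:2003.07965.
\bibitem{JKP} K. Joag-Dev, S. Kochar and F. Proschan. A general composition theorem and its applications to certain partial orderings of distributions. \emph{Statist. Probab. Lett.} 22, 1995.
\bibitem{KG} E. Kamenica and M. Gentzkow. Bayesian persuasion. \emph{Amer. Econ. Rev.} 101, 2011.
\bibitem{Karlin} S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem{Kijima} M. Kijima. Hazard rate and reversed hazard rate monotonicities in continuous-time Markov chains. \emph{J. Appl. Probab.} 35, 1998.
\bibitem{KS} A. Koh and S. Sanguanmoo. Attention capture. arXiv:2209.05570.
\bibitem{KSZ} A. Koh, S. Sanguanmoo and W. Zhong. Persuasion and optimal stopping. arXiv:2406.12278, version of June 2026.
\bibitem{KR} M. Krein and M. Rutman. Linear operators leaving invariant a cone in a Banach space. \emph{Uspekhi Mat. Nauk} 3, 1948.
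\bibitem{MM} A. Marcet and R. Marimon. Recursive contracts. \emph{Econometrica} 87, 2019.
\bibitem{OSZ} D. Orlov, A. Skrzypacz and P. Zryumov. Persuading the principal to wait. \emph{J. Polit. Econ.} 128, 2020.
\bibitem{Pollak} M. Pollak. Optimal detection of a change in distribution. \emph{Ann. Statist.} 13, 1985.
\bibitem{RSV} J. Renault, E. Solan and N. Vieille. Optimal dynamic information provision. \emph{Games Econ. Behav.} 104, 2017.
\bibitem{Root} D. Root. The existence of certain stopping times on Brownian motion. \emph{Ann. Math. Statist.} 40, 1969.
\bibitem{Senkov} M. Senkov. Setting interim deadlines to persuade. arXiv:2210.08294.
\bibitem{Shiryaev} A. Shiryaev. On optimum methods in quickest detection problems. \emph{Theory Probab. Appl.} 8, 1963.
\bibitem{Smolin} A. Smolin. Dynamic evaluation design. \emph{Amer. Econ. J.: Microeconomics} 13, 2021.
\bibitem{TS} D. Tang and V. Subramanian. Information compression in dynamic information disclosure games. arXiv:2403.12204.
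\end{thebibliography}

\end{document}
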